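\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Cd}{\mathbf{C}_D}
\newcommand{\p}{\mathbf{p}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\xxi}{\bm{\xi}}
\newcommand{\mmu}{\bm{\mu}}
\newcommand{\EA}{E_{\dot A}}
\newcommand{\Eg}{\mathbb{E}_g}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\SMR}{\mathrm{SMR}}
\newcommand{\CRB}{\mathrm{CRB}(\theta)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Derivation and a Correction of the MCRB on DOA Estimation for MIMO Radar with Multipath at a Common Delay and Doppler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An automotive radar that ignores multipath estimates the direction-of-arrival (DOA) from a wrong data model, and its accuracy is described by the misspecified Cram\'er-Rao bound (MCRB). Levy-Israel, Bilik, and Tabrikian obtained a closed form of this bound by computing two $5\times5$ matrices entry by entry and inverting one of them. In this paper, that computation is replaced by one directional derivative. The setting is theirs: orthogonal waveforms, centered arrays, white Gaussian noise, and paths with a common delay and Doppler frequency. Their result cannot be proved exactly as printed in the arXiv version, because an explicit example violates it. We prove it with three corrections: a term is restored in the variance formula, a coefficient is changed in the bias formula, and the variance is evaluated at the pseudo-true parameter. Under the usual nondegeneracy conditions, the corrected bound equals the smallest mean-squared error of a locally misspecified-unbiased estimator.
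\end{abstract}

\begin{IEEEkeywords}
MIMO radar, multipath, DOA estimation, misspecified Cram\'er-Rao bound, profile likelihood.
\end{IEEEkeywords}

\section{Introduction}
A radar mounted on a vehicle receives the echo of a target both directly and by way of nearby surfaces, such as the road. When these echoes have the same delay and Doppler frequency, range-Doppler processing cannot separate them. A direction-of-arrival (DOA) estimator designed for a single path is then biased in general, and its variance changes as well.

The Cram\'er-Rao bound (CRB) of the single-path model captures neither effect. The appropriate benchmark for the mean-squared error (MSE) is the misspecified CRB (MCRB), introduced in~\cite{Vuong}, developed for signal processing in~\cite{RH}, and surveyed in~\cite{Survey}. The class of estimators to which it applies was recently examined in~\cite{Khatib}. It was applied to delay and Doppler estimation under multipath in~\cite{Lubeigt}, and to angle estimation under spoofing, with a known amplitude, in~\cite{Skaperas}.

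For multiple-input multiple-output (MIMO) radar under multipath, with unknown amplitude, delay, and Doppler frequency, a closed-form MCRB on the DOA was given by Levy-Israel, Bilik, and Tabrikian~\cite[eqs.~(25)--(28)]{LBT}. Theirs is the only derivation known to us. It lists the entries of the Fisher information matrix (FIM) and the fifteen distinct entries of a Hessian, simplifies them, and inverts a $5\times5$ matrix.

In this work, neither matrix is formed. The bound involves only one column of the inverse Hessian. We write this column down, up to a scalar, and verify it by differentiating a gradient once. The idea behind the choice is classical. Eliminating a linear amplitude is variable projection~\cite{GP}. The link between the tangent of a profile-likelihood curve and the inverse Hessian is standard~\cite{Patefield}, and is related to the least favorable direction of~\cite{Stein}.

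The first contribution is this short derivation, which holds at every amplitude and DOA and for any number of paths. The second is a correction, since the result printed in~\cite{LBT} is false in general. We compute exactly the quantities that~\cite{LBT} defines, under its modeling assumptions, prove the resulting bound, and give a counterexample to the printed one. All statements about~\cite{LBT} concern its arXiv version; we have not compared the journal version.

Vectors and matrices are set in boldface, and dots denote derivatives of functions of one variable. For matrices, $\ip{\mathbf X}{\mathbf Y}=\mathrm{tr}(\mathbf X^H\mathbf Y)$. For signals, $\ip{\mathbf x}{\mathbf y}=\sum_k\int\mathbf x_k^H(t)\mathbf y_k(t)\,dt$. Both norms are written $\|\cdot\|$. Gradients are columns, and $\Eg$ is the expectation under the true model.

Section II sets up the model, and Section III states the result and compares it with~\cite{LBT}. Section IV presents the counterexample. Sections V and VI discuss the scope and conclude. The theorem is proved in Appendices A and B.

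\section{Problem Formulation}
A colocated MIMO radar transmits $K$ copies of a smooth waveform vector $\p(t)$, indexed by $k$, with repetition interval $T$. Its steering matrix is $\A(\theta')=\mathbf a_r(\theta')\mathbf a_t^T(\theta')$, where $\theta'$ lies in a compact interval. The estimator assumes that the data are noise plus the single echo
\begin{equation}
\mmu_k(t;\xxi')=\alpha e^{j\omega kT}\A(\theta')\p(t-\tau),\qquad
\xxi'=[\,\re\,\alpha\;\;\im\,\alpha\;\;\tau\;\;\omega\;\;\theta'\,]^T .
\end{equation}
The direct path has amplitude $\alpha_d\neq0$, delay $\tau_d$, Doppler frequency $\omega_d$, and DOA $\theta$. These form the true parameter $\xxi$, and we write $\A_d=\A(\theta)$. A reflector at angle $\psi$ adds an echo with amplitude $\alpha_i$ and steering matrix
\[
\A_i=\mathbf a_r(\psi)\mathbf a_t^T(\theta)+\mathbf a_r(\theta)\mathbf a_t^T(\psi).
\]
The signal-to-multipath ratio is $\SMR=|\alpha_d|^2/|\alpha_i|^2$, and the phase difference is $\Delta\phi=\angle\alpha_d-\angle\alpha_i$.

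We collect the assumptions used in the derivation of~\cite{LBT}.
\begin{itemize}
\item[A1.] The indirect echo has delay $\tau_d$ and Doppler frequency $\omega_d$. In~\cite{LBT}, the offsets are assumed small and are then neglected.
\item[A2.] The noise $\mathbf w$ is circular Gaussian and white in fast and slow time, with spatial covariance $\sigma_w^2\mathbf I$.
\item[A3.] The steering vectors are twice continuously differentiable, have unit norm, and are centered: $\mathbf a_r^H\dot{\mathbf a}_r=\mathbf a_t^H\dot{\mathbf a}_t=0$. Hence
\begin{equation}\label{array}
\|\A\|=1,\qquad \ip{\dot\A}{\A}=0,\qquad \EA\triangleq\|\dot\A\|^2=\|\dot{\mathbf a}_r\|^2+\|\dot{\mathbf a}_t\|^2 .
\end{equation}
\item[A4.] The waveforms are orthogonal and centered: at each delay considered,
\begin{equation}\label{wave}
\int\p(t-\tau)\p^H(t-\tau)\,dt=E_p\mathbf I,\qquad
\int\p(t-\tau)\dot\p^H(t-\tau)\,dt=\mathbf 0,\qquad \sum_k k=0 .
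\end{equation}
These conditions give the diagonal FIM used in the appendices of~\cite{LBT}.
\end{itemize}

For a matrix $\mathbf X$, let $\z[\mathbf X]$ be the signal $e^{j\omega_dkT}\mathbf X\p(t-\tau_d)$. By the first condition in~\eqref{wave},
\begin{equation}\label{iso}
\ip{\z[\mathbf X]}{\z[\mathbf Y]}=KE_p\ip{\mathbf X}{\mathbf Y}.
\end{equation}
By A1, the actual data are
\begin{equation}
\mathbf x=\z[\Hm]+\mathbf w,\qquad \Hm=\alpha_d\A_d+\alpha_i\A_i .
\end{equation}
We call the set of $\xxi'$ with $(\tau,\omega)=(\tau_d,\omega_d)$ the \emph{cell}. On the cell, $\mmu=\z[\alpha\A(\theta')]$. The results are expressed through the noiseless beamformer output and a scale factor,
\begin{equation}
b(\theta')\triangleq\ip{\A(\theta')}{\Hm},\qquad \kappa\triangleq KE_p/\sigma_w^2 .
\end{equation}
In this notation, the single-path bound is $\CRB=1/(2\kappa|\alpha_d|^2\EA(\theta))$.

\section{MCRB Derivation}
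The Kullback-Leibler divergence between the true and the assumed Gaussian models is
\begin{equation}\label{L}
L(\xxi')=\sigma_w^{-2}\,\|\mmu(\xxi')-\z[\Hm]\|^2 .
\end{equation}
Its minimizer is the pseudo-true parameter. Its Hessian is the matrix $\Cd$ of~\cite[eq.~(15)]{LBT}. The FIM, $\J$, is the symmetric matrix given by
\begin{equation}\label{FIM}
\mathbf v^T\J\mathbf v=2\sigma_w^{-2}\|\partial_{\mathbf v}\mmu\|^2,\qquad \mathbf v\in\mathbb R^5,
\end{equation}
where $\partial_{\mathbf v}$ is the derivative along $\mathbf v$. The variance term to be computed, the DOA entry of~\cite[eq.~(18)]{LBT}, is
\begin{equation}\label{Mdef}
M_{\theta\theta}(\xxi')\triangleq\mathbf e^T\Cd^{-1}(\xxi')\,\J(\xxi')\,\Cd^{-1}(\xxi')\,\mathbf e,\qquad \mathbf e=[0\;0\;0\;0\;1]^T .
\end{equation}

An MSE bound also needs a class of estimators. Prescribing the mean at one point is not enough, as a constant estimator shows. Let $\xxi_A$ be the pseudo-true parameter, $\theta_A$ its DOA, and $\mathbf s$ the gradient of the assumed log-likelihood at $\xxi_A$. We call a finite-variance estimator $\hat\theta$ \emph{locally misspecified-unbiased} if
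\begin{equation}\label{unb}
\Eg[\hat\theta]=\theta_A,\qquad \Eg[(\hat\theta-\theta_A)\mathbf s]=\J(\xxi_A)\Cd^{-1}(\xxi_A)\mathbf e .
\end{equation}
This is the usual requirement that the mean of $\hat\theta$ follow $\theta_A$ to first order; see~\cite[Definition~4 and Claim~1]{Khatib}. Indeed, shift the true mean by $\partial_{\bm\eta}\mmu(\xxi_A)$, with $\bm\eta\in\mathbb R^5$ small. To first order, the mean of $\hat\theta$ moves by $\bm\eta^T\Eg[(\hat\theta-\theta_A)\mathbf s]$. The gradient $\nabla L(\xxi_A)$ changes by $-\J\bm\eta$, so the stationary point moves by $\Cd^{-1}\J\bm\eta$.

\begin{theorem}\label{main}
Assume A1--A4.
\begin{enumerate}
\item At every point $\xxi'$ of the cell at which $\Cd$ is nonsingular,
\begin{equation}\label{M}
M_{\theta\theta}(\xxi')=\frac{1}{2\kappa}\,
\frac{|\dot b|^2+|\alpha|^2\EA}{\big(|\dot b|^2+\re\{\alpha^*\ddot b\}\big)^2},
\end{equation}
where $\dot b$, $\ddot b$, and $\EA$ are taken at $\theta'$.

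\item Suppose that $|b|$ has a unique maximizer,
\begin{equation}\label{thetaA}
\theta_A=\arg\max_{\theta'}\Big|\mathrm{tr}\big(\A^H(\theta')\A_d\big)+\frac{\alpha_i}{\alpha_d}\,\mathrm{tr}\big(\A^H(\theta')\A_i\big)\Big|^2 .
\end{equation}
Then $L$ is minimized over the cell by the point $\xxi_A$ with DOA $\theta_A$ and amplitude $b(\theta_A)$. This point remains a minimizer when $\omega$ is free and $\tau$ ranges over delays at which the waveforms stay orthogonal, that is,
\begin{equation}\label{lag}
\int\p(t-\tau_d)\p^H(t-\tau)\,dt=E_p\,r(\tau)\mathbf I\quad\text{for a scalar } r(\tau).
\end{equation}

\item Suppose also that $\theta_A$ is an interior point and that $\Cd(\xxi_A)$ is nonsingular. Then every estimator satisfying~\eqref{unb} obeys
\begin{equation}\label{bound}
\Eg[(\hat\theta-\theta)^2]\;\ge\;\mathrm{MCRB}(\theta)\triangleq M_{\theta\theta}(\xxi_A)+(\theta-\theta_A)^2,
\end{equation}
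and one such estimator attains equality.
\end{enumerate}
\end{theorem}

Part 1 is proved in Appendix A, by moving the amplitude at the same rate as $b$ while the DOA changes. Parts 2 and 3 are proved in Appendix B. Condition~\eqref{lag} is weaker than the approximation in~\cite[Appendix~C]{LBT}, which replaces the same integral by $E_p\mathbf I$.

In~\cite{LBT}, the variance term is evaluated at the true parameter $\xxi$. For comparison, let $\alpha_i\ne0$, $t_1=\mathrm{tr}(\dot\A_d^H\A_i)$, and $t_2=\mathrm{tr}(\ddot\A_d^H\A_i)$. Differentiating $\ip{\dot\A}{\A}=0$ gives $\ip{\ddot\A}{\A}=-\EA$. Thus $\dot b(\theta)=\alpha_it_1$ and $\ddot b(\theta)=\alpha_it_2-\alpha_d\EA$, and~\eqref{M} reads
\begin{equation}\label{Mtrue}
M_{\theta\theta}(\xxi)=\CRB\,
\frac{\EA\big(|t_1|^2+\SMR\,\EA\big)}
{\Big(\re\{t_2e^{-j\Delta\phi}\}-\sqrt{\SMR}\,\EA+|t_1|^2/\sqrt{\SMR}\Big)^2}.
\end{equation}
The result printed in~\cite{LBT} differs from Theorem~\ref{main} in three places.
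\begin{itemize}
\item Its eq.~(26) is~\eqref{Mtrue} without the term $|t_1|^2/\sqrt{\SMR}$. In the notation of its Appendix C, the denominator contains $\re\,\zeta_3$ where the inversion gives $\re\,\zeta_3-|\zeta_5|^2$. The printed expression therefore equals $M_{\theta\theta}(\xxi)$ when $t_1=0$. For a fixed geometry, it equals $M_{\theta\theta}(\xxi)\,(1+O(1/\SMR))$ as $\SMR\to\infty$.
\item Its eq.~(28) is~\eqref{thetaA} with $\alpha_i/(\alpha_d+\alpha_i)$ in place of $\alpha_i/\alpha_d$. These coefficients differ by $O(1/\SMR)$.
\item Its bound uses $M_{\theta\theta}(\xxi)$. The general MCRB~\cite[Theorem~1]{Survey}, like~\eqref{bound}, uses $M_{\theta\theta}(\xxi_A)$.
\end{itemize}

The two extreme cases of~\cite{LBT} are unaffected. If $\alpha_i=0$ or $\psi=\theta$, then $\Hm=\gamma\A_d$ with $\gamma=\alpha_d+2\alpha_i$. Under the hypotheses of Part 3, $\theta_A=\theta$ by the Cauchy-Schwarz inequality, and there $b=\gamma$, $\dot b=0$, and $\ddot b=-\gamma\EA$. Hence
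\begin{equation}\label{coherent}
\mathrm{MCRB}(\theta)=\frac{|\alpha_d|^2}{|\alpha_d+2\alpha_i|^2}\,\CRB .
\end{equation}
This equals $\CRB$ without multipath, and $\CRB/9$ for three identical paths.

\section{Numerical MCRB Evaluation}
The following example can be checked by hand. Take two transmitters and two receivers at half-wavelength spacing,
\[
\mathbf a_r(\theta')=\mathbf a_t(\theta')=\tfrac1{\sqrt2}\,[\,e^{-ju/2}\;\;e^{ju/2}\,]^T,\qquad u=\pi\sin\theta',\qquad |\theta'|\le60^\circ .
\]
Let $\theta=0$, $\psi=30^\circ$, $\alpha_d=1$, and $\alpha_i=-1/\sqrt8$, so that $\SMR=8$. Appendix C gives waveforms for which all the hypotheses of Theorem~\ref{main} hold. We have $\EA=\frac{\pi^2}2\cos^2\theta'$, $\CRB=1/(\kappa\pi^2)$, and
\[
\ip{\A}{\A_d}=\frac{1+\cos u}{2},\qquad
\ip{\A}{\A_i}=\frac{1+\cos u+\sin u}{\sqrt2},\qquad
b=\frac{1+\cos u-\sin u}{4}.
\]

\subsection{Bias Term}
The unique maximum of $|b|$ is at $u=-\pi/4$, so
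\[
\theta_A=-\arcsin(1/4)\approx-14.5^\circ .
\]
With the coefficient printed in~\cite{LBT}, the function inside the modulus in~\eqref{thetaA} is proportional to $1+\cos u-(2+\sqrt2)\sin u$. Its modulus peaks at $u=-\arctan(2+\sqrt2)$, which is a DOA of about $-24.2^\circ$.

\subsection{Variance Term}
At $\theta'=0$, we have $\dot b=-\pi/4$ and $\ddot b=-\pi^2/4$. At $\theta_A$, we have $\dot b=0$ and $\ddot b=-\frac{\sqrt2}{4}\pi^2\cos^2\theta_A$, with $\cos^2\theta_A=15/16$. Substitution in~\eqref{M} gives
\[
M_{\theta\theta}(\xxi)=8\,\CRB,\qquad M_{\theta\theta}(\xxi_A)=\tfrac{32}{15}\,\CRB .
\]
The printed formula, which drops $|\dot b|^2$ from the denominator at $\xxi$, gives $\frac92\CRB$. It thus differs from the matrix entry it is meant to evaluate.

Both printed terms exceed the corresponding terms of~\eqref{bound}. The estimator attaining~\eqref{bound} therefore violates the printed bound at every noise level. Since $8>32/15$, it still does so if only the first two corrections are made.

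The failure does not depend on the class~\eqref{unb}. The misspecified maximum-likelihood estimator on the cell maximizes $|\ip{\z[\A(\theta')]}{\mathbf x}|/(KE_p)$, which converges uniformly to $|b|$ as $\sigma_w\to0$. This bounded estimator therefore converges to $\theta_A$ in mean square. Its root MSE tends to about $14.5^\circ$, whereas the root of the printed bound tends to about $24.2^\circ$.

\section{Discussion}
The proof never uses the form of $\Hm$. With $\theta_A=\arg\max|b|$, Theorem~\ref{main} thus covers any number of reflectors and repeated reflections, provided that all echoes share one delay and Doppler frequency. Like~\cite{LBT}, we give no error estimate for nonzero offsets. As with the ordinary CRB, the estimator that attains the bound depends on the operating point.

The point of evaluation matters for strong multipath. For $\psi=\theta$, $\SMR=1$, and $\Delta\phi=2\pi/3$, we have $t_1=0$ and $t_2=-2\EA$, so the denominator of the printed formula vanishes. In~\cite{LBT}, the peaks near this configuration are attributed to destructive interference. However, \eqref{coherent} gives $\CRB/3$ there. The two indirect paths have the same phase, so at $\psi=\theta$ the echo cancels only when $\alpha_d=-2\alpha_i$.

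\section{Conclusion}
Under the modeling assumptions of~\cite{LBT}, the variance term of the MCRB on the DOA follows from one directional derivative of the gradient of the divergence. The resulting formula corrects the expression of~\cite{LBT} at the true parameter. At a nondegenerate pseudo-true parameter, it gives the exact minimum MSE of locally misspecified-unbiased estimators, in terms of the beamformer output and its first two derivatives.

\appendices

\section{Derivation of $M_{\theta\theta}$}
On the cell, the residual in~\eqref{L} is $\z[\alpha\A-\Hm]$. The derivatives of $\mmu$ with respect to $\re\,\alpha$, $\im\,\alpha$, and $\theta'$ are $\z[\A]$, $\z[j\A]$, and $\z[\alpha\dot\A]$. Its derivatives with respect to $\tau$ and $\omega$ are orthogonal to every $\z[\mathbf X]$, by the second and third conditions in~\eqref{wave}, respectively. Hence, by~\eqref{array} and~\eqref{iso}, throughout the cell
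\begin{equation}\label{grad}
\nabla L=2\kappa\,\big[\,\re\{\alpha-b\}\;\;\;\im\{\alpha-b\}\;\;\;0\;\;\;0\;\;\;-\re\{\alpha^*\dot b\}\,\big]^T .
\end{equation}

Differentiate~\eqref{grad} at $\xxi'$ along $\mathbf v=[\,\re\,\dot b\;\;\im\,\dot b\;\;0\;\;0\;\;1\,]^T$, a direction that stays in the cell. Both $\alpha$ and $b$ change at the rate $\dot b$, so only the last entry survives:
\begin{equation}\label{key}
\Cd\mathbf v=-2\kappa c\,\mathbf e,\qquad c\triangleq|\dot b|^2+\re\{\alpha^*\ddot b\}.
\end{equation}
Since $\Cd$ is nonsingular and $\mathbf v\neq\mathbf 0$, we have $c\ne0$ and $\Cd^{-1}\mathbf e=-\mathbf v/(2\kappa c)$. Also, $\partial_{\mathbf v}\mmu=\z[\dot b\A+\alpha\dot\A]$. The symmetry of $\Cd$, followed by~\eqref{FIM}, \eqref{iso}, and~\eqref{array}, gives
\[
M_{\theta\theta}(\xxi')=\frac{\mathbf v^T\J\mathbf v}{4\kappa^2c^2}
=\frac{\|\dot b\A+\alpha\dot\A\|^2}{2\kappa c^2}
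=\frac{|\dot b|^2+|\alpha|^2\EA}{2\kappa c^2}.
\]
This proves Part 1. \hfill$\blacksquare$

\section{Derivation of $\theta_A$ and of the MSE Bound}
At a delay satisfying~\eqref{lag}, we have $\ip{\mmu}{\z[\Hm]}=KE_p\,\alpha^*\chi b$, where $\chi=r(\tau)K^{-1}\sum_ke^{j(\omega_d-\omega)kT}$. Completing the square in~\eqref{L} gives
\begin{equation}\label{square}
L=\kappa\big(|\alpha-\chi b|^2-|\chi b|^2+\|\Hm\|^2\big).
\end{equation}
By the Cauchy-Schwarz inequality, $|\chi|\le1$. On the cell, \eqref{lag} holds by A4, and $\chi=1$. Hence $L\ge\kappa(\|\Hm\|^2-|b(\theta_A)|^2)=L(\xxi_A)$, which proves Part 2.

Part 3 is the standard covariance argument for the MCRB~\cite{Vuong,RH}, included for completeness. At the interior maximum of $|b|^2$, we have $\re\{b^*\dot b\}=0$, so~\eqref{grad} gives $\nabla L(\xxi_A)=\mathbf 0$. The entries of $\mathbf s$ are therefore $2\sigma_w^{-2}\re\ip{\partial\mmu/\partial\xi'_n}{\mathbf w}$, and $\mathbf s$ has mean zero and covariance $\J$. Thus
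\[
\hat\theta_0=\theta_A+\mathbf e^T\Cd^{-1}\mathbf s
\]
satisfies~\eqref{unb} and has variance $M_{\theta\theta}(\xxi_A)$. If $\hat\theta$ also satisfies~\eqref{unb}, then $\hat\theta-\hat\theta_0$ has mean zero and is uncorrelated with $\mathbf s$. Consequently,
\[
\Eg[(\hat\theta-\theta)^2]=M_{\theta\theta}(\xxi_A)+(\theta-\theta_A)^2+\Eg[(\hat\theta-\hat\theta_0)^2].
\]
This proves Part 3. \hfill$\blacksquare$

\section{Waveforms for the Example}
This appendix is needed only for Section IV. Let $k\in\{-1,0,1\}$, and let the two waveforms be time shifts of one smooth real pulse $q$ of compact support. Choose guard intervals so that, for all delays searched, each pulse stays within its own slot of the observation interval. Then A4 and~\eqref{lag} hold. The function
\[
\chi=r(\tau)\,\frac{1+2\cos((\omega-\omega_d)T)}{3}
\]
is real. Its Hessian at $(\tau_d,\omega_d)$ is diagonal, with entries $-\int\dot q^2\,dt/E_p$ and $-2T^2/3$.

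By~\eqref{grad}, $\Cd$ splits on the cell into an amplitude-DOA block, with determinant $-(2\kappa)^3c$, and a delay-Doppler block. By~\eqref{square}, the latter is $-2\kappa\,\re\{\alpha^*b\}\nabla^2\chi$. At $\xxi$, we have $c=-3\pi^2/16$ and $\alpha^*b=1/2$. At $\xxi_A$, we have $c=b\ddot b<0$ and $\alpha^*b=b^2>0$. Thus $\Cd$ is nonsingular at both points.

\end{document}
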